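# What a Second Function Is Worth: Features and Search Time in Flipbit $\mathcal{HC}$-Search

Claude

*Autonomous unpublished manuscript*

## Abstract

$\mathcal{HC}$-Search generates structured outputs with a heuristic and selects among them with a separate cost function. Two linear functions are known to beat one when all use the same features. We ask whether one function can catch up by using arbitrary new features or more time, in the flipbit space with outputs of length $n$ and Hamming loss.

On problems whose inputs are exponentially long tables, three features give $\mathcal{HC}$-Search zero loss, while greedy search with one linear function has loss $\Omega(n)$ unless it uses $2^{\Omega(n)}$ features or nearly twice the time. On other such problems, one linear function needs $2^{n-4}$ features for zero loss, even with beam search, best-first search or exact inference. This is optimal up to a factor $O(n)$. An exponential bound for zero loss also holds with short inputs and second-order sequence features.

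Conversely, one linear function with polynomially many features and steps reproduces greedy $\mathcal{HC}$-Search up to a *constant* number of labels. This assumes a fixed number $q$ of labels, polynomially bounded dimension, precision and time, and a search that stays within distance $\rho n$ of its start for a constant $\rho<1-1/q$.

## 1. Introduction

We study structured prediction by search over complete outputs. In part-of-speech tagging, for example, the predictor starts from some tagging of a sentence, repeatedly changes a tag, and returns one of the taggings it has seen.

The simplest design, $\mathcal C$-Search, uses one learned function both to choose the changes and to choose the answer (Doppa, Fern, & Tadepalli, 2012). In $\mathcal{HC}$-Search, Doppa, Fern, and Tadepalli (2014) assign these jobs to a heuristic $\mathcal H$ and a cost function $\mathcal C$. Their Proposition 1 justifies this with a small search tree on which two linear functions succeed and every single linear function of the same three features fails.

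That example disappears if one feature is added. Yet a main attraction of output-space search is that it accommodates almost any features. It is therefore natural to ask whether the second function supplies anything that better features could not.

In this paper, we show that replacing it can take nearly as many features as there are outputs. We also show that search time is a much better substitute than features, although it cannot be a perfect one.

### 1.1 Summary of Contributions

All results concern the flipbit space with Hamming loss and a fixed tie-breaking order. The lower bounds allow the single linear function any feature map.

1. At equal time bounds, greedy $\mathcal C$-Search with exponentially many features can be almost as bad as not searching, where three-feature $\mathcal{HC}$-Search is exact. Its loss stays linear in $n$ until its time is nearly doubled (Theorem 1).
2. With unlimited time and any of the usual search strategies, zero loss can require $2^{n-4}$ features (Theorem 2). For binary labels, two heuristic features and one cost feature, $O(n2^n)$ always suffice (Proposition 1).
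3. Theorems 1 and 2 use exponentially long inputs. With short inputs and $O(n)$ second-order features for $\mathcal{HC}$-Search, zero loss can still require $2^{n/2-1}-1$ features (Theorem 3).
4. The bounds in items 2 and 3 also apply to the cost function of $\mathcal{HC}$-Search itself if its heuristic exactly imitates the true loss (Corollary 1).
5. Under the assumptions in the abstract, polynomially many features and steps bring one function within $O(1)$ labels of $\mathcal{HC}$-Search (Theorem 4).

Section 2 gives the setup and two tools. Section 3 proves the lower bounds, and Section 4 presents the simulation. Sections 5 and 6 cover related work and open questions.

## 2. Framework

We first specify what the single function may do, and then develop the tools for the lower bounds.

### 2.1 Problem Setup

Outputs are strings of length $n$ over $q$ labels, one of which is $0$. We write $|y|$ for the number of nonzero labels of $y$. Loss is Hamming distance.

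A *problem family* consists of an input distribution and finitely many target functions $y_w^*(x)$, indexed by $w\in W$. Feature maps are chosen for the family, and weights may then depend arbitrarily on $w$. Thus a single function with $D$ features has the form
$$F_w(x,y)=u_w\cdot\Psi(x,y),\qquad u_w,\ \Psi(x,y)\in\mathbb R^D.$$
This order of choices is necessary: if features could depend on the target, the true loss would be a sufficient feature. We impose no locality, precision or computability condition on $\Psi$. Our bounds therefore apply to every way of learning the weights.

### 2.2 Search Spaces and Search Strategies

In the *flipbit space*, two outputs are neighbors if they differ in one position. Search starts at $I(x)$, which is $0^n$ in all our examples. Expanding an output generates all its neighbors.

Ties are broken by a fixed total order on outputs. A scoring function thus defines a single strict ranking $\prec$, used both for moving and for selecting, in which lower scores are better.

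*Greedy search* with time bound $\tau$ sets $s_0=I(x)$ and lets $s_{t+1}$ be the best neighbor of $s_t$. It generates $s_0$ and the neighbors of $s_0,\dots,s_{\tau-1}$. Since $s_t$ is a neighbor of $s_{t+1}$,
$$s_{t+2}\preceq s_t. \tag{1}$$

$\mathcal{HC}$-Search runs greedy search with $\mathcal H$ and returns the generated output that is best under $\mathcal C$. $\mathcal C$-Search uses one function $F$ for both purposes.

We sometimes allow $\mathcal C$-Search a stronger strategy. A strategy is *eager* if its first step expands $I(x)$ and it takes a second step that expands the best neighbor of $I(x)$, possibly along with others. Its remaining behavior is unrestricted and may even depend on the target. Greedy, beam and best-first search are eager for every time bound of at least two.

### 2.3 Two Tools

The first tool lets us program a heuristic with two features.

**Lemma 1.** *Give each pair $(x,y)$ an integer level $\lambda$ and an interval $[l,r]\subseteq[0,1]$. Use features $(lr-2\lambda,\,-l-r)$ and weights $(1,\theta)$, where $\theta\in[0,1]$. The resulting heuristic prefers higher levels. Within a level, it prefers outputs with $l<\theta<r$ to all others.*

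*Proof.* The score is $(\theta-l)(\theta-r)-2\lambda-\theta^2$. The first term lies in $[-1/4,1]$ and is negative exactly when $l<\theta<r$. □

Outputs not mentioned in a construction have level $-1$, and unspecified intervals are $[0,1]$.

The second tool limits what the ranking of a few outputs can reveal about a large table.

**Lemma 2.** *Let $|W|=M$, and let $x$ be uniform on $\{0,1\}^W$. Fix a $D$-dimensional feature map, weights $(u_w)_{w\in W}$, and a set $U$ of $V\ge2$ outputs. Suppose $p_w(x)\in[0,1]$ is determined by $w$ and the ranking of $U$ under $F_w(x,\cdot)$. Then*
$$\frac1M\sum_w\mathbb E_x|p_w(x)-x_w|\ \ge\ \frac12-\sqrt{\frac{VD\ln(MV^2)}{2M}}.$$

*Proof.* Treat the $J=VD$ coordinates of $(\Psi(x,y))_{y\in U}$ as variables. All $M$ rankings are determined by the signs of $N=M\binom V2$ fixed linear forms in these variables.

Let $f(N,J)$ be the maximum number of sign vectors of such forms, with zeros allowed. Adding a nonzero form splits a cell only if the cell meets the form's hyperplane, and then into at most three parts. Hence $f(N,J)\le f(N-1,J)+2f(N-1,J-1)$, and
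$$f(N,J)\le\sum_{i\le J}2^i\binom Ni\le(2N+1)^J\le (MV^2)^{VD}=:P.$$
The vector $(p_w(x))_w$ therefore takes at most $P$ values.

For each such value $p$, put $Z_p=\frac1M\sum_w(\frac12-|p_w-x_w|)$. The summands are independent, have mean zero and lie in $[-\frac12,\frac12]$. Hoeffding's lemma gives $\mathbb E e^{sZ_p}\le e^{s^2/(8M)}$. Thus for every $s>0$,
$$\mathbb E\max_p Z_p\le\frac{\ln P}{s}+\frac{s}{8M}.$$
The minimum of the right side is $\sqrt{\ln P/(2M)}$. □

A lower bound on the average loss over $w$, valid for every choice of $(u_w)$, implies that some target has this loss for *every* weight vector. We use this implication without further comment.

## 3. Lower Bounds for a Single Function

We begin with comparable time bounds, then remove the time limit, and finally turn to short inputs and staged learning.

### 3.1 Comparable Time Bounds

$\mathcal{HC}$-Search can inspect a distant output and still return an early one. By Equation 1, greedy $\mathcal C$-Search has to walk back. We show that features cannot spare it the trip.

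**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is an integer $\beta$ such that, for all sufficiently large $\tau$, some family with binary outputs of length $n=\beta(\tau-1)+1$ and inputs of $\beta^{\tau-1}$ bits has the following properties.*

1. *$\mathcal{HC}$-Search has zero loss with two heuristic features, one cost feature and time bound $\tau$.*
2. *For every feature map of dimension $D\le2^\tau$ and every time bound $\tau'\ge\tau$, there is a target on which greedy $\mathcal C$-Search, with any weights, has expected loss at least*
$$\tau-\tau'/2-\varepsilon\tau.$$

In this family, returning the initial output has expected loss $\tau/2$. At $\tau'=\tau$, the lower bound is $(\frac12-\varepsilon)\tau$.

*Proof.* Choose $\beta$ with $\beta^{\varepsilon/2}\ge4e$. Let $W=\{0,\dots,\beta-1\}^{\tau-1}$, and let $x$ be uniform on $\{0,1\}^W$.

Divide the output into $\tau-1$ blocks of length $\beta$ and one flag. For a digit string $v$ of length $t\le\tau-1$, let $y(v)$ have a one at position $v_i$ of block $i$ for each $i\le t$, and zeros elsewhere. For $v\in W$, let $z(v)$ be $y(v)$ with the flag set. The target $y_w^*(x)$ is $z(w)$ if $x_w=1$, and $0^n$ otherwise.

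**Two functions.** For $v$ of length $t$, give $y(v)$ level $t$ and the interval of length $\beta^{-t}$ starting at the base-$\beta$ fraction $0.v$. Give each $z(v)$ level $\tau$. Let $\theta$ be the midpoint of the interval of $y(w)$.

By Lemma 1, the search follows the prefixes of $w$. In step $\tau$ it generates $z(w)$, and it generates no other $z(v)$. Let the cost be $0$ at $0^n$, $-1$ at each $z(v)$ with $x_v=1$, and $1$ elsewhere. This single feature selects the target.

**One function.** Put $R=\lceil(1-\varepsilon/2)\tau\rceil$ and $\Delta=2R-\tau'-1<\tau$. If $\Delta\le0$, the claimed bound is nonpositive for large $\tau$. So assume $\Delta>0$.

Let $U=\{y:|y|\le R\}$. Until the trajectory reaches an output with $R$ ones, every generated output lies in $U$. The ranking of $U$ therefore determines whether this happens within $\tau'$ steps. If it does not happen, that ranking also determines the prediction $\hat y$. We define $p_w$ accordingly.

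- Suppose the trajectory never has $R$ ones. Set $p_w=|\hat y|/\tau$. The loss is $\tau p_w$ when $x_w=0$, and at least $\tau(1-p_w)$ when $x_w=1$.
- Otherwise, set $p_w=1$. The best generated output lies on the trajectory, so Equation 1 gives $\hat y\in\{s_{\tau'-1},s_{\tau'}\}$. Reaching $R$ ones took at least $R$ steps. Hence $|s_{\tau'}|\ge2R-\tau'$ and $|\hat y|\ge\Delta$. The loss is at least $\Delta$ when $x_w=0$.

In all cases, the loss is at least $\Delta|p_w-x_w|$.

To apply Lemma 2, note that
$$V=|U|\le(en/R)^R\le\beta^R(e\tau/R)^R\le\beta^Re^\tau.$$
It follows that $V/M\le\beta^{2-\varepsilon\tau/2}e^\tau\le\beta^24^{-\tau}$. Also, $\ln(MV^2)\le3n$. The square root in Lemma 2 is therefore $o(1)$, and the average loss is at least
$$\Delta\left(\tfrac12-o(1)\right)\ge\tau-\tau'/2-\varepsilon\tau/2-o(\tau).\qquad\square$$

Doppa et al. (2014) suggest regression trees as more powerful scoring functions. Theorem 1 also holds if each $F_w$ is a sum of such trees with constant leaves and a total of $S\le2^n$ threshold tests on individual features. Each feature value then matters only through its position among $MS$ thresholds. We may thus take $P=(2MS+1)^{VD}$ in Lemma 2, and the rest of the proof is unchanged.

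### 3.2 Unlimited Time

The next obstruction survives any time bound. It comes from two adjacent outputs, one of which is always generated.

**Lemma 3.** *Let $a$ be a neighbor of $I(x)$, and let $b$ be a neighbor of $a$. If eager $\mathcal C$-Search or exact minimization of $F$ returns $a$, then $a\prec b$. If it returns $b$, then $b\prec a$.*

*Proof.* This is immediate for exact minimization. An eager search generates $a$ in its first step, so returning $b$ requires $b\prec a$. If it returns $a$, then $a$ is the best neighbor of $I(x)$. Its second step therefore generates $b$, and so $a\prec b$. □

$\mathcal{HC}$-Search escapes this lemma. Its cost function can always prefer $b$, while its heuristic leaves $a$ unexpanded and decides by a long detour whether to generate $b$.

**Theorem 2.** *For every $n\ge5$, some family with binary outputs of length $n$ and inputs of $2^{n-4}$ bits has the following properties.*

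1. *$\mathcal{HC}$-Search has zero loss with two heuristic features, one cost feature and any time bound $\tau\ge2n$.*
2. *For every $D$-dimensional feature map and every eager strategy, or exact minimization, there is a target on which every weight vector errs with probability at least*
$$\frac12-4\sqrt{\frac{nD}{2^n}}.$$
*Zero loss on all targets requires $D\ge2^{n-4}$.*

*Proof.* Put $m=n-4$ and $W=\{0,1\}^m$, and let $x$ be uniform on $\{0,1\}^W$. Write an output as an address $v\in W$ followed by four flags. Set
$$a=(0^m,0010),\qquad b=(0^m,0110).$$
The target is $b$ if $x_w=1$, and $a$ otherwise. The cost is $-2$ at $b$, $-1$ at $a$, and $0$ elsewhere. Since $a$ is always generated, we need a heuristic that generates $b$ exactly when $x_w=1$.

**Two functions.** Let $\bar v$ be the binary fraction $0.v$. Let $j(v)$ be the position of the last one in $v$, with $j(0^m)=0$. Apply Lemma 1 with $\theta=\bar w+2^{-m-1}$ and the following assignment.

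| Type | Flags | Condition | Level | Interval |
|---|---|---|---|---|
| write | 0000 | | $\lvert v\rvert$ | $[\bar v,\bar v+2^{-j(v)}]$ |
| stop | 1000 | | $\lvert v\rvert+1$ | $[\bar v,\bar v+2^{-m}]$ |
| pass | 1100 | $x_v=1$ | $m+2$ | |
| erase | 1110 | | $2m+3-\lvert v\rvert$ | |
| trap | 1001 | $x_v=0$ | $2m+4$ | |

The write interval of $v$ contains $\theta$ exactly when $v$ consists of the first $|v|$ ones of $w$. The stop interval contains $\theta$ exactly when $v=w$. In neither case is $\theta$ an endpoint.

The highest-level neighbors of a write state are its stop state and the write states with one more one. The search therefore writes the ones of $w$ from left to right and then moves to $(w,1000)$.

If $x_w=1$, it continues to $(w,1100)$ and $(w,1110)$, and then erases the address. Expanding $(0^m,1110)$ generates $b$. This takes $2|w|+4\le2n$ steps in total.

If $x_w=0$, it moves to $(w,1001)$. Traps have the highest level, so by Equation 1 every second state from then on is a trap. Every output generated afterwards is within distance two of a trap, whereas $b$ is at distance at least four from all traps. No write or stop state is adjacent to $b$ either. Hence $b$ is never generated.

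**One function.** Let $p_w(x)=1$ if $b\prec a$, and $p_w(x)=0$ otherwise. By Lemma 3, a correct prediction requires $p_w(x)=x_w$. Lemma 2 with $U=\{a,b\}$ gives the error bound, since $\ln(4M)\le n$.

For the last claim, suppose the loss is zero. Let $\psi(x)=\pm(\Psi(x,a)-\Psi(x,b))$, with the sign chosen according to the tie-breaking order. As $x$ varies, $\{w:u_w\cdot\psi(x)>0\}$ ranges over all subsets of $W$.

Suppose there were a dependence $\sum_wc_wu_w=0$ with some $c_w>0$. Choosing the subset $\{w:c_w>0\}$ would give $\sum_wc_wu_w\cdot\psi(x)>0$, a contradiction. The $2^m$ vectors $u_w$ are therefore independent. □

This feature bound is close to the largest possible.

**Proposition 1.** *Suppose $\mathcal{HC}$-Search has zero loss on a family with binary outputs, using two heuristic features, one cost feature and $\tau$ steps. Then greedy $\mathcal C$-Search has zero loss with $O(n2^n)$ features and $\tau$ steps.*

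*Proof.* After positive rescaling, the heuristic weights are $(\pm1,\theta)$, $(0,\pm1)$ or $(0,0)$, and the cost weight is in $\{-1,0,1\}$. The targets thus fall into a constant number of classes, each with at most one parameter $\theta$. We give each class its own block of features.

Fix a class and an input, and sort the finitely many values of $\theta$. At any state, the values for which a given neighbor is best form an interval. The best neighbor therefore changes at most $n-1$ times. Consequently, the prediction changes fewer than $n2^n$ times.

For each position $i$, choose a polynomial $P_{x,i}$ of degree below $n2^n$ that is negative at the values of $\theta$ predicting label $1$, and positive at those predicting $0$. Then $F=\sum_i y_iP_{x,i}(\theta)$ is linear in the weights $(1,\theta,\theta^2,\dots)$.

The target is the unique minimizer of $F$, and each greedy step corrects one label until the target is reached. The target is within distance $\tau$ of $I(x)$, because $\mathcal{HC}$-Search generates it. □

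### 3.3 Short Inputs and Second-Order Features

The obstruction in Lemma 3 also occurs in sequence models. By *second-order features* we mean indicators of a position, its input bit, and the labels at that position and the two adjacent ones. There are $O(n)$ such features.

**Theorem 3.** *For every $n\ge3$, there is a family with three labels and inputs of $n-2$ bits on which $\mathcal{HC}$-Search has zero loss using second-order features, integer weights of magnitude $O(n)$, and any $\tau\ge2n$. Zero loss by eager $\mathcal C$-Search or exact minimization requires $D\ge2^{n/2-1}-1$ under every feature map.*

*Proof.* The labels are $0,+1,-1$. Let $x$ be uniform on $W=\{0,1\}^{n-2}$, and put
$$a=(0,\dots,0,0,-1),\qquad b=(0,\dots,0,-1,-1).$$
The target is $b$ if $\sum_ix_iw_i$ is odd, and $a$ otherwise.

The cost function charges $2$ for each disagreement with $b$, except that label $0$ at position $n-1$ is charged $1$. Thus $b$ is the best output and $a$ is second best.

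**The heuristic.** We make a short run of nonzero labels crawl along the output, carrying a partial parity. Adjacent nonzero labels are *consistent* if $y_{i+1}=(-1)^{x_iw_i}y_i$, where $x_{n-1}w_{n-1}$ is taken to be $0$.

Each inconsistent pair adds $10n$ to $\mathcal H$. In addition, a nonzero label at position $i$ contributes:

- $-2i$ if exactly one adjacent label is nonzero;
- $1$ if two adjacent labels are nonzero;
- $10n$ if it is isolated, except that an isolated $+1$ at position $1$ contributes $4$.

Write $[i,j]$, with $j>i$, for an output whose nonzero labels form one consistent run from $i$ to $j$. Its score is
$$-2i-2j+(j-i-1)=-3i-j-1<0.$$
Any output with at most four nonzero labels and a $10n$ penalty has positive score.

The first step writes $+1$ at position $1$, and the second reaches $[1,2]$. From a run of length two or three, the only moves that can keep the score negative are the following.

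| Move | Change in $\mathcal H$ |
|---|---|
| Erase the left end of a run of length three | $-3$ |
| Extend consistently to the right | $-1$ |
| Erase the right end of a run of length three | $+1$ |
| Extend consistently to the left | $+3$ |
| Add an isolated $+1$ at position $1$ | $+4$ |

The trajectory is therefore $[1,2],[1,3],[2,3],[2,4],\dots$. It reaches $[n-1,n]$ at step $2n-2$, and then alternates between $[n-2,n]$ and $[n-1,n]$.

Every nonzero label written in the last two positions equals $(-1)^{\sum_ix_iw_i}$. If the sum is odd, the search reaches $b$. If it is even, every state differs from $b$ in both positions, so $b$ is never generated. The loss is zero.

**The lower bound.** We use the theorem of Forster (2002) that a real matrix with the same strict signs as an $N\times N$ Hadamard matrix has rank at least $\sqrt N$.

Suppose a single function has zero loss. The matrix with entries $F_w(x,b)-F_w(x,a)$ has rank at most $D$. By Lemma 3, its signs are $(-1)^{\sum_ix_iw_i}$, with all zero entries resolved in the same direction. Adding a small constant of the appropriate sign makes the signs strict and raises the rank by at most one. Hence $D+1\ge2^{(n-2)/2}$. □

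### 3.4 Consequence for Staged Learning

Doppa et al. (2014) first train $\mathcal H$ to imitate search guided by the true loss, and then train $\mathcal C$. On our families, complete success in the first stage destroys the advantage of having two functions.

**Corollary 1.** *In the families of Theorems 2 and 3, suppose that $\tau\ge2$ and that $\mathcal H$, with any representation, exactly imitates greedy search under Hamming loss. Then the generation loss is zero, but the lower bounds of those theorems apply to $\mathcal{HC}$-Search with $D$ cost features.*

*Proof.* The target is within distance two of the start, so it is generated. If the target is $a$, the search moves to $a$ and then generates $b$. If the target is $b$, the search also generates $a$. A correct prediction thus requires $\mathcal C$ to rank this pair correctly, which is all that the lower-bound proofs use. □

In the family of Theorem 2, one cost feature suffices with the right heuristic. With a perfect imitator, $o(2^n/n)$ cost features leave selection loss at least $\frac12-o(1)$ on some target.

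## 4. Replacing the Second Function by Search Time

Theorem 1 gives a large loss under a time limit. Theorems 2 and 3 have no time limit, but their two possible answers differ in only one label. One might expect a common strengthening, with a large loss under every polynomial time bound. The following theorem rules this out for a broad class of predictors. Its proof is in the Appendix.

**Theorem 4.** *Fix $q\ge2$, $c\ge1$ and $0<\rho<1-1/q$. There is a constant $K$ such that the following holds for all sufficiently large $n$. Let the heuristic and cost features have total dimension $d$ and $B$-bit integer values, where $d,B,\tau\le n^c$. Then there is a feature map $\Psi$ of dimension $dB+1$ with this property.*

*Let $w\in\{0,1\}^{dB}$ encode any $B$-bit integer weights for $\mathcal H$ and $\mathcal C$. Let $x$ be any input for which the outputs generated by $\mathcal{HC}$-Search in $\tau$ steps lie within distance $\rho n$ of $I(x)$. Then greedy $\mathcal C$-Search in the same flipbit space, with weights $(1,w)$ and any time bound of at least $n^K$, returns an output within distance $K$ of the $\mathcal{HC}$-Search prediction.*

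The distance assumption holds automatically if $\tau\le\rho n$. For comparison, a random output is at expected distance $(1-1/q)n$ from the start.

Intuitively, the single function uses $O(\log n)$ output positions as working memory. It hides the displaced labels in compressible parts of the output and recovers earlier candidates by replaying the search. At the end, it records the displaced labels in a constant number of deliberate errors, which lets it overwrite its own memory.

Neither the extra time nor the remaining error can be eliminated. The family of Theorem 1 satisfies the assumptions after denominators are cleared, so a slowdown of nearly two is necessary. The family of Theorem 3 also satisfies them, so the distance $K$ cannot be replaced by zero with polynomially many features.

## 5. Comparison to Related Work

The closest result is Proposition 1 of Doppa et al. (2014), which fixes the features and obtains a large gap by scaling the loss. We know of no earlier separation of $\mathcal{HC}$-Search from $\mathcal C$-Search that allows arbitrary new features, and no earlier simulation like Theorem 4. Kulesza and Pereira (2007) showed, in a different setting, that approximate inference can reduce the expressiveness of a structured model.

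Lower bounds against all feature maps come from the study of sign rank and dimension complexity (Paturi & Simon, 1986; Ben-David, Eiron, & Simon, 2002; Forster, 2002). Lemma 2 combines standard sign-pattern counting with the finite-class inequality of Massart (2000). The independence argument in Theorem 2 is the usual VC-dimension argument. Our contribution to these bounds is to identify what one ranking cannot do during search, and to construct small heuristics that exploit it.

Recent work gives exponential dimension bounds for intersections of two halfspaces (Bun & Juvekar, 2026) and for replacing multi-vector retrieval scores by one inner product (Agarwal et al., 2026). Those bounds concern direct evaluation of a linear score. They do not by themselves limit a search that evaluates the score adaptively at many states, and Theorem 4 shows how much such a search can compute.

Encoding computation in local search goes back to Johnson, Papadimitriou, and Yannakakis (1988). Cohen, Cooper, Kaznatcheev, and Wallace (2020) control steepest ascent with local potentials, in the spirit of Theorem 3. Freeing memory by compressing its contents is familiar from catalytic computation (Cook, Li, Mertz, & Pyne, 2025). Storing many bits in one altered symbol is the matrix-encoding technique of steganography, due to Crandall and used by Westfeld (2001). Theorem 4 combines these ideas to run the simulation without adding any output positions.

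## 6. Summary and Future Work

In the flipbit space, separating the heuristic from the cost function can save exponentially many features. Against greedy search with equal time, the advantage can be a constant fraction of the labels. Against polynomially more time and features, and under the assumptions of Theorem 4, it is at most a constant number of labels and can be nonzero. These are worst-case statements about representation, and they do not establish the cause of the gains observed on benchmarks.

Several questions remain. The slowdown needed in Theorem 4 lies between nearly two and a polynomial. We do not know whether its distance assumption is necessary, or whether it extends to limited-discrepancy spaces. Finally, Corollary 1 motivates training heuristics to avoid outputs that the cost function would rank incorrectly, as well as to find good ones.

## Appendix A. Proof of Theorem 4

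We first show that greedy descent can run a machine whose tape is part of the output. We then program that machine to compute the prediction in place.

Identify the labels with $\mathbb Z_q$, and subtract $I(x)$ so that search starts at zero. The *checksum* of a string is the sum of its labels modulo $q$.

### A.1 Running a Machine by Greedy Descent

A *machine* has a tape $y\in\mathbb Z_q^m$ and a register $r\in\{0,1\}^\mu$, both initially zero. In one step, it inspects $x$, the entire tape and the register, and chooses one bit of $w$ to read. It then updates the register and writes at most one tape cell. It runs for $T$ steps, idling if it finishes early.

We reserve $O(\log(mT))$ register bits for a clock $t(r)$, a pending write, a checksum and a parity bit. Let $y^r$ denote $y$ after the pending write. The zero register has no pending write. Call $(y,r)$ *sound* if:

- $t(r)\le T$;
- $r$ has an even number of ones;
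- the checksum stored in $r$ is that of $y^r$.

For every sound pair, reachable or not, let $\mathrm{Next}(y,r)$ be the register after one step from $(y^r,r)$. This step increments the clock, records its write as pending, and sets the checksum and parity correctly. At clock $T$, the step is idle.

Thus $\mathrm{Next}$ depends on $y$ only through $y^r$. If $t(r)<T$, the pair $(y^r,\mathrm{Next}(y,r))$ is sound.

**Lemma 4.** *Put $k=2\mu+2$, and fix any map $\sigma:\mathbb Z_q^m\to\mathbb Z_q^k$. There is a score on $\mathbb Z_q^{m+k+2}$, affine in $w$, with the following property. If the machine's final tape $y$ has checksum zero, then greedy $\mathcal C$-Search returns $(y,\sigma(y),11)$ for every time bound of at least $(T+1)(\mu+3)+k+1$.*

*Proof.* Write a state as $(y,z,g)$, where $z$ has $k$ cells and $g$ has two. When $z$ is binary, read it as two registers $R_0,R_1$ and a two-bit selector.

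The first selector bit identifies the active register $r$. Call the other register $r'$. The selector will cycle through $00,01,11,10$. We distinguish two kinds of pairs $(y,z)$, both requiring $z$ to be binary and $(y,r)$ to be sound.

- In a *work pair*, the selector bits agree. Its defect is
$$\delta=\mathrm{dist}(y,y^r)+\mathrm{dist}(r',\mathrm{Next}(y,r))\le\mu+1.$$
- In a *handover pair*, the selector bits differ, $y=y^r$, and $r'=\mathrm{Next}(y,r)$.

Put $A=\mu+3$ and define the score as follows.

| State | Score |
|---|---|
| $g=00$, work pair | $-At(r)+\delta$ |
| $g=00$, handover pair | $-At(r)-1$ |
| $g=01$, handover pair with $t(r)=T$ | $-AT-2$ |
| $g=11$, $y$ has checksum zero | $-AT-3-k+\mathrm{dist}(z,\sigma(y))$ |
| Any other state, called *invalid* | $A$ |

For fixed $x$ and a fixed state, the score depends on at most one bit of $w$. It is therefore affine in $w$. The initial state is a work state with clock zero. We check the moves from each kind of state.

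**Work states.** Let the clock be $t$. Changing the active register makes it odd or nonbinary. Changing a tape cell other than the pending one breaks the checksum. Changing $g$, or making any cell of $z$ nonbinary, also gives an invalid state.

Moving the selector backwards is valid only if the other register has clock $t-1$. The resulting score is $-At+A-1$, which exceeds the current score.

If $\delta>0$, moving the selector forwards is invalid. The best moves then reduce $\delta$ by one, by performing the pending write or correcting a bit of $r'$. Neither changes $\mathrm{Next}(y,r)$. If $\delta=0$, moving the selector forwards is the only improving move.

**Handover states with $g=00$.** Every change to the tape or either register is invalid. Moving the selector backwards increases the score.

If $t<T$, changes to $g$ are invalid. Moving the selector forwards gives the next work state, with score at most $-A(t+1)+\mu+1=-At-2$. This is the only improving move. If $t=T$, it is invalid, and the only improving move sets $g=01$.

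The search thus follows the machine and reaches $g=01$ within $(T+1)(\mu+3)$ steps.

**Final states.** With $g=01$, every change to $y$ or $z$ is invalid. The only improving move sets $g=11$. After that, changing $y$ breaks the checksum, and changing $g$ gives a score of at least $-AT-2$.

The search therefore corrects $z$ to $\sigma(y)$ in at most $k$ steps. This state has the minimum possible score. Subsequent steps alternately spoil and restore one cell of $z$, generating no other state of that score. □

### A.2 Making Room for the Registers

We will choose $\mu=O(\log n)$ and $m=n-k-2$, so that Lemma 4 uses exactly $n$ positions. The machine must then represent an output of length $n$ on a slightly shorter tape.

Fix constants $\rho<\rho_1<\rho_2<1-1/q$. We maintain a *virtual string* $v\in\mathbb Z_q^n$ with $|v|\le\rho_1n$. Divide its first $m$ positions into blocks of length $\ell=\Theta(\log n)$, leaving any remainder uncompressed.

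A block is *light* if it has at most $\rho_2\ell$ nonzero labels. At most $\rho_1n/(\rho_2\ell)$ blocks are not light, so there are always $\Omega(n/\ell)$ light blocks.

By the standard entropy bound for Hamming balls, there are at most $q^{(1-\gamma)\ell}$ light patterns, for a constant $\gamma=\gamma(q,\rho_2)>0$. A tape block can therefore encode a light pattern together with $\lfloor\gamma\ell\rfloor$ additional labels. Fix such an encoding that maps zeros to zeros.

We use $h=\lceil5q/\gamma\rceil$ light blocks as *hosts*, initially the first $h$ blocks. Together they hold the last $k+2$ labels of $v$ as their additional labels. Their addresses are kept in the register. All other positions are stored directly.

Changing one label of $v$ requires either a direct write or the rewriting of one host, unless a host ceases to be light. In that case, the machine stores that block directly and moves its additional labels to a light block that is not already a host.

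Each update thus rewrites at most two blocks. The machine places their new contents in the register and writes them out in $O(\ell)$ steps. Between updates, it can read all of $v$ in one step.

### A.3 Computing the Prediction

The machine can inspect the features of $v$ and of its neighbors. Shift scores by a common constant so that they are nonnegative.

Any specified bit of a score can be computed in polynomial time with $O(\log(dB))$ register bits. To do so, use column-by-column multiplication and addition, keeping only indices and a signed carry, and reading weight bits as needed. The machine can therefore compare the heuristic scores of neighbors, including ties, and perform a greedy step on $v$.

Every generated output other than the initial one is named by a time, a position and a label. This name has $O(\log n)$ bits. The machine can set $v$ to a named candidate by clearing $v$, replaying the search to that time, and making the named change. Throughout, $|v|\le\rho n$.

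To compare two candidates, the machine compares their costs from the most significant bit downwards, rebuilding each candidate for each bit. If the costs agree, it compares their ranks in the tie-breaking order in the same way. These ranks have $O(n)$ bits and are determined by $x$ and $v$.

By scanning all candidates, the machine finds the $\mathcal{HC}$-Search prediction $\hat y$ and sets $v=\hat y$. This takes polynomial time.

### A.4 Restoring the Displaced Labels

Put $j=\lfloor\frac12\log_2n\rfloor$ and $\kappa=\lceil k\lceil\log_2q\rceil/j\rceil$. Since $k=O(\log n)$, we have $\kappa=O(1)$.

Choose $\kappa$ disjoint segments of length $2^j-1$ among the first $m$ positions. Number the cells of each segment by the nonzero $j$-bit strings. A segment's *syndrome* is the exclusive-or of the numbers of its nonzero cells. Switching at most one cell between zero and nonzero gives any desired syndrome.

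Define $\sigma$ by concatenating these syndromes and applying a fixed surjection onto $\mathbb Z_q^k$.

After computing $\hat y$, the machine changes at most $\kappa$ labels of $v$ so that
$$\sigma(v_1,\dots,v_m)=(\hat y_{m+1},\dots,\hat y_{m+k}).$$
It changes at most one more of the first $m$ labels, outside the segments, to make their checksum zero. For large $n$, these changes preserve $|v|\le\rho_1n$.

Finally, it rewrites each host directly, discarding the additional labels. The tape is now $y=(v_1,\dots,v_m)$. By Lemma 4, greedy search returns $(y,\sigma(y),11)$, which differs from $\hat y$ in at most $\kappa+3$ positions.

### A.5 Choice of Parameters

Let $L=\lceil\log_2n\rceil$. For large $n$ we have $\ell\le n$, so $T$ is bounded by a polynomial whose exponent depends only on $c$. The register needs:

- $2\ell\lceil\log_2q\rceil$ bits for block contents;
- $hL$ bits for host addresses;
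- $c_1L$ bits for everything else, including the clock, where $c_1$ depends only on $c$ and $q$.

Set $\ell=(h+c_1)L$ and $\mu=2q\ell$. These fields then fit in the register. The hosts also have enough capacity, since for large $n$,
$$h\lfloor\gamma\ell\rfloor\ge5q\ell-h\ge4q\ell+4=k+2.$$

Thus $\kappa$ is bounded in terms of $q,c,\rho$, and the time bound in Lemma 4 is polynomial. The score is affine in the $dB$ bits of $w$, and its coefficients form the required feature map. Taking $K$ large enough to bound both $\kappa+3$ and the exponent of the running time proves Theorem 4. □
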